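# Private Information and Gradualism in the Game of Variable Contributions to the Common Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kwon's game, in which several players can raise a diffusing stock of a common good at a linear cost. With identical players and complete information, this game has an equilibrium in gradual contributions. We show that two kinds of private information eliminate that equilibrium, and for the first kind we identify what replaces it.

First, let the players move at Poisson times and draw a private cost from a continuous distribution at each move. Symmetric Markov perfect equilibria exist, and their frequency of contributions stays bounded however often the players may move. As the perturbation vanishes, all of them converge to one explicit equilibrium of the original game, in which lump sums of random size are paid after random delays.

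Second, let types be persistent and independent, let each player's contributions be monitored with arbitrarily small Brownian noise, and allow history-dependent strategies. If at most one player's cost is commonly known and a very low stock is worth raising, no equilibrium has contribution rates of linear growth. If a player's profit function is private in a sufficiently rich sense, her control is purely singular in every equilibrium.

We assume bounded Lipschitz coefficients, nondegenerate noise, a decaying stock, a Lipschitz profit flow bounded above, and a threshold solution of the single-player problem.

**Keywords:** singular control game, free rider problem, gradualism, purification, private information

## 1 Introduction

Firms that advertise the same commodity, or that improve a shared supplier, would each prefer the others to pay. They also rarely know one another's costs or profits exactly. A prediction about how such firms free ride is therefore useful only if it survives some private information. In this paper, we put the prediction of gradual contributions to that test.

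Kwon (2019) models the situation as a singular control game and lists three forms that an equilibrium might take: immediate lump sums, lump sums after a delay, and gradual contributions at a finite rate (regular control). He constructs a Markov perfect equilibrium (MPE) of the third form and interprets it as the counterpart of the mixed equilibrium of the war of attrition. He reports that no equilibrium of the second form has been found. He closes by asking what happens when costs are private, and he suggests that a regular control equilibrium may then require restrictive conditions.

The mixed equilibrium of the war of attrition is usually defended as a description of players with slightly uncertain payoffs (Harsanyi 1973). We find that the same defense, applied to variable contributions, leads to the second form rather than the third. We have three main results.

First, we perturb the game with transitory private costs, drawn at Poisson opportunities to move. Every sequence of symmetric MPEs converges to the same limit as the perturbation vanishes (Theorem 1). The limit does not depend on the distribution of the costs. It has the same payoffs and the same expected contribution rate at each state as the gradual equilibrium, but all contributions arrive in lump sums, finitely many per unit of time. Their law is given by a Legendre transform of Kwon's rate.

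Second, we answer Kwon's question for persistent, independent private costs when each player's contributions are monitored with Brownian noise. With two players, and provided that a very low stock is worth raising, a regular control equilibrium with rates of linear growth exists only if both costs are commonly known (Theorem 2). This holds for every prior, every positive level of noise, and all history-dependent strategies.

Third, under the same monitoring, a player whose profit function has a sufficiently rich private component never contributes gradually at all (Theorem 3). In every equilibrium her cumulative contribution has derivative zero almost everywhere. This result needs no bound on the rates, and it holds in any dimension.

The paper contributes to the literature on concession games. Bliss and Nalebuff (1984), Kwon and Palczewski (2022), and Cao and Palczewski (2026) study wars of attrition with private types, where the size of a concession is not a choice. Georgiadis et al. (2022) and Décamps et al. (2022) study robustness to commonly known asymmetries. The closest antecedent of our limit is Kim and Kwon (2022), who obtain randomly timed investments when each investment carries a fixed cost. We have no fixed cost, and the sizes are random as well. Chlebicki and Lindensjö (2025) construct equilibria with regular control in an extraction game under complete information.

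The paper also contributes to the literature on the robustness of dynamic equilibria. Doraszelski and Escobar (2010) purify regular MPEs of finite stochastic games, and Bhaskar et al. (2013) combine asynchronous moves with private shocks, as we do in Section 3. Guéron (2015) shows that monitoring noise destroys the gradual cooperation of Lockwood and Thomas (2002). Kwon's equilibrium survives such noise, so our mechanism is different. Section 4 uses the monitoring structure of Sannikov (2007) and three known ideas: the convexity of sets of Girsanov densities (Beneš 1971), the impermanence of reputations (Cripps et al. 2004), and the generic uniqueness of optimal occupation measures (as in Mañé 1996).

Section 2 presents the game and the lump-sum equilibrium. Sections 3 and 4 treat transitory and persistent private information. Section 5 discusses the results and their limits, and Section 6 concludes. All proofs are in the Appendix.

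## 2 Variable Contribution Game

### 2.1 The Model

There are $N\ge2$ players. Player $i$ chooses a nondecreasing càdlàg cumulative contribution $\xi_i$, and the stock $Z_t\in\mathbb R$ satisfies
$$dZ_t=\mu(Z_t)dt+\sigma(Z_t)dW_t+\sum_{j}d\xi_{jt}.$$
Given a discount rate $r>0$ and a unit cost $k>0$, her payoff is
$$\mathbb E\Big[\int_0^\infty e^{-rt}\big(\pi(Z_t)dt-k\,d\xi_{it}\big)\Big].\tag{1}$$

**Assumption 1.** (i) The functions $\mu$ and $\sigma$ are bounded and Lipschitz, with $\sup\mu<0$ and $\inf\sigma>0$. Moreover, $\mu'\le r-\rho$ almost everywhere for some $\rho>0$. (ii) The function $\pi$ is increasing, has Lipschitz constant $L$, and satisfies $\pi_M:=\sup\pi<\infty$.

Let $X$ be the uncontrolled process, and define
$$\mathcal A=\tfrac12\sigma^2\partial_x^2+\mu\partial_x-r,\qquad (R\pi)(x)=\mathbb E^x\!\int_0^\infty e^{-rt}\pi(X_t)dt,\qquad q(x)=\pi(x)+k[\mu(x)-rx].$$
Let $V^*$ be the value function of a player who is alone.

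**Assumption 2.** $V^*\in C^2(\mathbb R)$, and there is a threshold $\theta$ with the following properties. On $(-\infty,\theta]$, $V^{*\prime}=k$ and $q$ is strictly increasing. On $(\theta,\infty)$, $V^{*\prime}<k$ and $\mathcal AV^*+\pi=0$.

This is the usual threshold solution. Kwon (2019, Lemma 1) derives it from a single-peaked $q$ and boundary conditions. Both assumptions are in force throughout.

### 2.2 Benchmark: Gradual Equilibrium

Define
$$u^*(x)=-\frac{\mathcal AV^*(x)+\pi(x)}{(N-1)k}=\frac{q(\theta)-q(x)}{(N-1)k}\,\mathbf 1_{\{x<\theta\}},\qquad \Lambda=\frac{L}{(N-1)k}.\tag{2}$$
Kwon (2019, Theorem 2 and Section 4.2) shows that $d\xi_{it}=u^*(Z_t)dt$ is an MPE with payoff $V^*$. We call it the *gradual equilibrium*. Below $\theta$, the opponents contribute just enough to make each player indifferent about contributing.

### 2.3 Random Lump-Sum Equilibrium

Indifference determines only the expected rate of contributions, so many equilibria share the payoff $V^*$. We now describe the one that private costs will select.

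Give each player an independent Poisson random measure of points $(t,\zeta)\in(0,\infty)^2$ with intensity $dt\,d\zeta$. At a point $(t,\zeta)$, she raises the stock from $x=Z_{t-}$ to
$$y^*(x,\zeta)=\text{the smallest minimizer of }u^*(y)+\zeta y\text{ over }y\ge x.\tag{3}$$
She contributes at no other time. If $x\ge\theta$, then $y^*=x$. If $x<\theta$, then $y^*$ maximizes $q(y)-(N-1)k\zeta y$ over $[x,\theta]$. Since $q'<L$, points with $\zeta\ge\Lambda$ produce no contribution, so the process is well defined.

**Proposition 1.** *We have $\int_0^\infty[y^*(x,\zeta)-x]\,d\zeta=u^*(x)$ for all $x$. The strategies (3) form an MPE of the game (1), with payoff $V^*$ to each player.*

We call it the *lump-sum equilibrium*. If $q$ is concave and differentiable on $[x,\theta]$, it has a simple description: for $y\in[x,\theta)$, each player takes the stock from $x$ to a level above $y$ with intensity
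$$\frac{q'(y)}{(N-1)k}.\tag{4}$$

*Example 1.* Take $N=2$, $\mu=-1$ and $\sigma=r=k=1$. As in Kwon's Example 2, let $\pi(x)=1-e^{-0.3x}$ for $x\ge-10$, extended linearly with slope 2 below $-10$. Then $\theta\approx-4.36$. At $x=-6$, the gradual equilibrium prescribes a steady rate of about $0.71$. In the lump-sum equilibrium, each player contributes with intensity $0.81$, the mean size is $0.87$, and about 13% of the contributions reach $\theta$.

## 3 Impact of Transitory Private Information

### 3.1 The Perturbed Game

Fix $k_0>0$. In the game $G(\lambda,F)$, each player receives opportunities to contribute at independent Poisson times of rate $\lambda$. At each opportunity, she privately draws an independent unit cost $K$ from a continuous distribution function $F$ on $[k_0,\infty)$. She may then contribute any amount at that cost.

A Markov strategy assigns a target $y\ge x$ to each pair $(x,K)$. An MPE is a profile of Markov strategies that are best responses from every state and after every cost draw. Thus, if $V_i$ is player $i$'s payoff function between opportunities, her target solves
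$$\max_{y\ge x}\ \{V_i(y)-Ky\}.\tag{5}$$

The Poisson timing alone does not work against gradualism. Suppose that $K\equiv k$ and $\lambda\ge\Lambda$. Then $x+u^*(x)/\lambda\le\theta$ for $x<\theta$, and the proof of Proposition 1 shows that paying the installment $u^*(x)/\lambda$ at every opportunity is an MPE. These installments become small and frequent as $\lambda\to\infty$.

### 3.2 Best Responses

It is convenient to index the cost by its rank $\zeta\in(0,\lambda)$, so that $K=F^{-1}(\zeta/\lambda)$, where $F^{-1}$ is the quantile function. Ranks then arrive with intensity $dt\,d\zeta$. Write $y_i(x,\zeta)$ for the target, and set $y_i(x,\zeta)=x$ for $\zeta\ge\lambda$. Player $i$'s expected contribution rate is
$$u_i(x)=\int_0^\infty[y_i(x,\zeta)-x]\,d\zeta.$$
With private costs, this rate determines the whole strategy.

**Lemma 1.** *In any MPE of $G(\lambda,F)$, for every $x$ and all but countably many $\zeta>0$, the target $y_i(x,\zeta)$ minimizes $u_i(y)+\zeta y$ over $y\ge x$.*

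Consequently, an equilibrium that reproduces the gradual rate on average must deliver it in lump sums.

**Corollary 1.** *Consider MPEs, symmetric or not, of games $G(\lambda_n,F_n)$. Suppose that $u_{i,n}\to u^*$ locally uniformly, or that $(\lambda_n)$ is bounded and $u_{i,n}\to u^*$ in the sense of distributions. Then $y_{i,n}(x,\zeta)\to y^*(x,\zeta)$ for every $x$ and almost every $\zeta$.*

For symmetric equilibria we can prove the convergence of the rates. The key is the following estimate.

**Lemma 2.** *In any symmetric MPE of $G(\lambda,F)$, the payoff function $V$ belongs to $C^2(\mathbb R)$, and $m=\sup V'$ satisfies*
$$\rho m+(N-1)\lambda F(m)\,m\le L.\tag{6}$$

To see the intuition, consider an extra unit of stock at the level where it is most valuable. The unit earns at most $L$ per unit of time. It is wasted as soon as an opponent contributes, because that opponent would have reached the same target without it. Unless the opponents contribute infrequently, nobody would pay for the unit.

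### 3.3 Selection of the Lump-Sum Equilibrium

We say that the perturbations $(\lambda_n,F_n)$ *vanish* if, whenever $c<k<c'$,
$$\lambda_nF_n(c)\to0\qquad\text{and}\qquad\liminf_n\lambda_nF_n(c')\ge\Lambda.\tag{7}$$
This covers three cases of interest:

- Harsanyi's limit, in which $\lambda\ge\Lambda$ is fixed and $F_n$ converges weakly to the point mass at $k$.
- Frequent moves, in which $\lambda_n\to\infty$ and $F$ is any fixed distribution whose support begins at $k$.
- Both limits together at any relative speed, with $F_n$ supported in $[k,\infty)$.

**Theorem 1.** *(i) Every game $G(\lambda,F)$ has a symmetric MPE. In every symmetric MPE and at every state, each player contributes with intensity at most $\Lambda_0=L/[(N-1)k_0]$.*

*(ii) Suppose that (7) holds, and take any symmetric MPE of each game $G(\lambda_n,F_n)$. Then $V_n\to V^*$ and $u_n\to u^*$ locally uniformly. From every initial state, the process $(Z,\xi_1,\dots,\xi_N)$ converges in law, in the Skorokhod topology, to that of the lump-sum equilibrium.*

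The theorem needs neither concavity of $\pi$ nor a density for $F$. In particular, the gradual equilibrium is not a limit of symmetric MPEs along any vanishing perturbation.

## 4 Impact of Persistent Private Information

### 4.1 The Model with Hidden Contributions

We now return to continuous control and drop the restrictions to Markov and symmetric strategies. Player $i$ privately knows a permanent type $(k_i,\pi_i)$, which replaces $(k,\pi)$ in (1). Types are independent, $k_i>0$, and $\pi_i-\pi$ is bounded and Borel.

Each player's contribution takes effect with a small error:
$$dY_{it}=d\xi_{it}+\varepsilon\,dW_{it},\qquad dZ_t=\mu(Z_t)dt+\sigma_0(Z_t)dW_{0t}+\sum_jdY_{jt}.\tag{8}$$
Here $W_0,\dots,W_N$ are independent Wiener processes, $0<N\varepsilon^2<\inf\sigma^2$, and $\sigma_0^2=\sigma^2-N\varepsilon^2$. The initial stock is fixed, and the paths of $Z,Y_1,\dots,Y_N$ are public. Player $i$ also knows her type, a private lottery drawn at time zero, and her own contributions. Hence she knows $W_i$.

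The stock has the same dynamics as in Section 2. So the gradual equilibrium remains an equilibrium, for every such $\varepsilon$, when all types are known to equal $(k,\pi)$.

An *outcome* is the law, on the canonical path space, of a weak solution of (8) whose filtration contains all types and lotteries at time zero. Given the opponents' strategies, let $\mathcal O_i$ be the set of outcomes that player $i$ can induce. This set does not depend on her type, and the opponents' types have their prior law under each outcome.

Singular feedback strategies can be formalized in several ways. We need only the standard property of hidden actions, where $\mathcal E$ denotes the stochastic exponential:

**(H)** Let $Q\in\mathcal O_i$, and let $v$ be predictable with respect to player $i$'s information. Suppose that $\xi_i+\int v\,dt$ is nondecreasing and $D=\mathcal E(\int\varepsilon^{-1}v\,dW_i)$ is a $Q$-martingale. Then she can switch to the control $\xi_i+\int v\,dt$, and the resulting outcome is given by the change of measure with density process $D$.

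For an outcome $Q$, define the discounted occupation measure and the discounted contribution by
$$\nu_Q(f)=\mathbb E_Q\!\int_0^\infty e^{-rt}f(Z_t)dt,\qquad \Gamma_Q=\mathbb E_Q\!\int_0^\infty e^{-rt}d\xi_{it}.$$
A *best response* maximizes $\nu_Q(\pi_i)-k_i\Gamma_Q$ over $\mathcal O_i$. An *equilibrium* is a strategy profile with finite expected discounted contributions in which almost every type plays a best response. No restriction is placed on beliefs off the equilibrium path.

The next lemma shows that a gradual contribution behaves like a mixed strategy. Its outcome is an average of other feasible outcomes, among which the player must be indifferent.

**Lemma 3.** *Let $Q$ be a best response with finite payoff. Let $h$ be predictable for player $i$, vanish after a fixed time, and satisfy $\mathbb E_Q\int|h|dt<\infty$. Suppose that $M=\int h\,dW_i$ is bounded. Let $J$ be an interval with $0$ in its interior such that, for each $\delta\in J$, we have $1+\delta M>0$ and the control*
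$$\xi_i+\int\frac{\varepsilon\delta h_t}{1+\delta M_t}\,dt\tag{9}$$
*is nondecreasing. Then, for every $\delta\in J$, the control (9) with the measure $Q^\delta=(1+\delta M_\infty)Q$ is a best response.*

### 4.2 Private Costs: Absence of a Regular Control Equilibrium

A *regular control equilibrium* is an equilibrium in which, almost surely and for every $i$,
$$d\xi_{it}=u_{it}dt,\qquad 0\le u_{it}\le c_i\Big(1+\sup_{s\le t}|Z_s|\Big).\tag{10}$$
The constant $c_i$ may depend on the type. This is Kwon's growth condition, extended to history-dependent rates.

**Theorem 2.** *Let $\pi_i=\pi$ for all $i$, and let $\underline k_i$ be the lowest point of the support of $k_i$. Suppose that*
$$\liminf_{x\to-\infty}\frac{\pi(x)}{x}>r\,\underline k_i\quad\text{for every }i.\tag{11}$$
*If at most one of $k_1,\dots,k_N$ is deterministic, there is no regular control equilibrium.*

Condition (11) says that a low-cost type finds a very low stock worth raising. It holds in Example 1 whenever $\underline k_i<2$.

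The proof has three steps. A type who contributes gradually is also willing never to contribute. Therefore only the lowest-cost type can contribute. A player who faces only higher types then eventually stops expecting help, and at that point she is no longer willing to abstain.

### 4.3 Private Profit Flows: Singularity of All Equilibria

Theorem 2 leaves room for rates that violate (10), and for controls that are partly gradual. Both disappear when the profit function is private.

Let $f_1,f_2,\dots$ be Borel functions, bounded by one, whose integrals determine finite measures. We call player $i$'s type *rich* if
$$\pi_i=\pi+\sum_l\alpha_lf_l,\qquad\sum_l|\alpha_l|<\infty,$$
and each $\alpha_l$ has an atomless conditional distribution given $k_i$ and the other coefficients.

*Example 2.* Let $f_l(x)=\min\{1,(x-x_l)^+\}$, where $(x_l)$ enumerates the rationals. Let the $\alpha_l$ be uniform on $[0,2^{-l}\eta]$, independent of each other and of $k_i$. The type is rich for every $\eta>0$. The function $\pi_i$ is increasing, and $\pi_i-\pi$ has supremum and Lipschitz constant at most $\eta$.

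**Theorem 3.** *If player $i$'s type is rich, then in every equilibrium $d\xi_i$ is almost surely singular with respect to Lebesgue measure.*

Almost every rich type has a unique optimal occupation measure. By Lemma 3, she could contribute gradually only if her hidden variations left that measure unchanged. The next lemma shows that no pattern of later contributions, her own or her opponents', can offset those variations so completely.

**Lemma 4.** *Let $Q$ be an outcome in which all players have finite expected discounted contributions. Let $H$ be a $\{0,1\}$-valued process that is predictable for player $i$, vanishes after a fixed time $T$, and satisfies $\mathbb E_Q\int H\,dt>0$. Then there are a process $h$, predictable for player $i$, with $0\le h\le H$, and a bounded Borel function $f$, such that $M=\int h\,dW_i$ is bounded by one and*
$$\mathbb E_Q\Big[M_\infty\int_0^\infty e^{-rt}f(Z_t)dt\Big]\ne0.$$

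## 5 Discussions

### 5.1 Dimensionality of the State Variable

Kwon (2019) suggests that gradualism depends on the state being one-dimensional. We do not settle this under complete information. With rich private information, the dimension plays no role.

**Corollary 2.** *In the model of Section 4.1, let $Z_t\in\mathbb R^d$ satisfy $dZ=\mu(Z)dt+\sigma_0(Z)dW_0+\sum_je_jdY_j$, with fixed vectors $e_j\ne0$. In place of Assumptions 1 and 2, let $\mu$ and $\sigma_0$ be bounded and Lipschitz, and let $\pi$ be Lipschitz and bounded above. Then Theorem 3 holds.*

This includes games in which each player builds her own stock, and games in which the players push in opposite directions.

### 5.2 Relation to the War of Attrition

Formula (4) is the symmetric hazard rate of a war of attrition over the single unit of stock at level $y$. Going without that unit costs $q'(y)$ per unit of time, and having someone else supply it saves $k$. When $q$ is concave, the selected equilibrium thus plays one war of attrition for each unit. Formula (3) extends this to nonconcave $q$.

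The lump sums do not average out in large groups. The target (3) depends on $N$ only through $(N-1)\zeta$. Hence, at each state, the size distribution is independent of $N$, and the total intensity is at most $NL/[(N-1)k]\le2L/k$.

### 5.3 Limits of the Results

Theorem 1 concerns symmetric MPEs. Corollary 1 covers asymmetric ones, but not sequences in which $\lambda_n\to\infty$ and the expected rates oscillate.

Theorems 2 and 3 give necessary conditions and make no existence claim. They do not exclude singular controls that approximate a gradual path. Their proofs also require $\varepsilon>0$ and that each player can infer her own error $W_i$. Perfect monitoring, and monitoring of the aggregate stock alone, are not covered.

## 6 Conclusions

Gradual contributions at a linear cost require a player to be indifferent among many courses of action, and private information breaks this indifference. With persistent types and noisy monitoring, private costs rule out regular control equilibria under the conditions of Theorem 2, and rich private profits force singular control. With transitory private costs, the symmetric MPEs select random lump sums after random delays.

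The selection does not reduce the loss from free riding, since each player still earns only her stand-alone value. It does change what an observer should look for: spells of inaction below the threshold, ended by discrete contributions that may repair only part of the shortfall. Costs of intermediate persistence are a natural subject for further work.

## Appendix A: Mathematical Proofs

Throughout, $a=\sigma^2/2$, and $C$ denotes a finite constant that may change from line to line. We begin with three standard facts.

First, $Z\ge X$ under any controls by the comparison theorem, and $\mathbb E^x|X_t-x|^2\le C(t+t^2)$. Hence $R\pi$ is nondecreasing and $|R\pi-\pi/r|\le C$. The function $b=\pi_M/r-R\pi$ satisfies
$$0\le b(x)\le C(1+x^-),\qquad b(+\infty)=0.\tag{A.1}$$

Second, let $\mathcal K$ be the set of continuous functions $V$ with $R\pi\le V\le\pi_M/r$. It contains $V^*$. For $V\in\mathcal K$ we have $|V(Z_t)|\le C(1+X_t^-)$. In verification arguments, this bound allows us to remove localizing times and gives $\mathbb E[e^{-rt}V(Z_t)]\to0$.

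Third, for $V\in C^2$ and $I_x=[x-1,x+1]$, the mean value theorem and Gronwall's inequality give
$$|V'(x)|+|V''(x)|\le C\Big(\operatorname*{osc}_{I_x}V+\sup_{I_x}|aV''+\mu V'|\Big).\tag{A.2}$$

**Proof of Proposition 1.** The identity is trivial for $x\ge\theta$. For $x<\theta$, let
$$g(\zeta)=\min_{y\in[x,\theta]}\{u^*(y)+\zeta(y-x)\}.$$
This function is concave and Lipschitz, with $g(0)=0$ and $g(\zeta)=u^*(x)$ for $\zeta\ge\Lambda$. Wherever it is differentiable, $g'(\zeta)=y^*(x,\zeta)-x$. Integrating gives the identity.

Now let the opponents of player $i$ use (3). Their jumps take place within $(-\infty,\theta]$, where $V^{*\prime}=k$. So the jumps they cause in $V^*(Z)$ have compensator
$$(N-1)ku^*(Z_t)dt=-(\mathcal AV^*+\pi)(Z_t)dt.$$
Since $V^{*\prime}\le k$, Itô's formula shows that
$$e^{-rt}V^*(Z_t)+\int_0^te^{-rs}\big(\pi(Z_s)ds-k\,d\xi_{is}\big)$$
is a local supermartingale for every adapted control $\xi_i$. It is a local martingale if $\xi_i$ acts only within $(-\infty,\theta]$. Thus no control earns more than $V^*$, and (3) earns $V^*$ from every state. ∎

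**Proof of Lemma 1.** A player can always abstain, so $R\pi\le V_i\le\pi_M/r$. Conditioning on the first opportunity writes $V_i$ as a resolvent of $X$ applied to a function of linear growth. Hence $V_i$ is continuous, and $V_i\in\mathcal K$.

Every solution of (5) satisfies
$$K(y-x)\le V_i(y)-V_i(x)\le b(x).\tag{A.3}$$
The value of (5) is convex in $K$, and the solution is unique wherever this value is differentiable. Since $F^{-1}$ is strictly increasing, for each $x$ the solution is unique for all but countably many $\zeta$. We may therefore work with the smallest solution, denoted by $y_\zeta(x)$, without changing $u_i$.

This solution is nonincreasing in $\zeta$. It also satisfies $y_\zeta(x')=y_\zeta(x)$ whenever $x\le x'\le y_\zeta(x)$, and so it is nondecreasing in $x$. For any $y\ge x$, it follows that
$$\int_0^\zeta[y_s(x)-x]ds\le\int_0^\zeta[y_s(y)-y]ds+\zeta(y-x)\le u_i(y)+\zeta(y-x).$$
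Take $y=y_\zeta(x)$. For $s<\zeta$, we have $y_s(x)\ge y$, so $y_s(y)=y_s(x)$. For $s>\zeta$, we have $y\le y_s(y)\le y_\zeta(y)=y$. Both inequalities are then equalities. The left side does not depend on $y$, which proves the lemma. ∎

**Proof of Corollary 1.** Lemma 1 with $\zeta\downarrow\lambda_n$ shows that $u_{i,n}(x)+\lambda_nx$ is nondecreasing. Monotone functions that converge in the sense of distributions to a continuous function converge locally uniformly. So the second hypothesis implies the first.

Under the first hypothesis, let $x_n\to x$ and $\zeta>0$. Any minimizer of $u_{i,n}(y)+\zeta y$ over $y\ge x_n$ is at most $x_n+u_{i,n}(x_n)/\zeta$. These minimizers are therefore bounded, and their limit points minimize $u^*(y)+\zeta y$ over $y\ge x$. The latter problem has a unique solution for all but countably many $\zeta$. Taking $x_n=x$ and applying Lemma 1 completes the proof. ∎

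**Proof of Lemma 2.** *Step 1: Regularity.* For $V\in\mathcal K$, let $y(x,K)$ solve (5), and define
$$\Psi_V(x)=\lambda\int\Big\{N[V(y(x,K))-V(x)]-K[y(x,K)-x]\Big\}F(dK).\tag{A.4}$$
By (A.3), the integrand lies in $[0,Nb(x)]$. The maximizers are locally bounded and are unique for $F$-almost every $K$. Dominated convergence therefore gives
$$\Psi_{V_n}(x_n)\to\Psi_V(x)\quad\text{if }x_n\to x\text{ and }V_n\to V\text{ locally uniformly in }\mathcal K.\tag{A.5}$$

Let $R_{r+N\lambda}$ be the resolvent of $X$ at rate $r+N\lambda$. In a symmetric MPE, conditioning on the first opportunity gives
$$V=\mathcal TV:=R_{r+N\lambda}[\pi+N\lambda V+\Psi_V].$$
The bracket is continuous, so $V\in C^2$ and
$$aV''=rV-\mu V'-\pi-\Psi_V.\tag{A.6}$$
By (A.1) and (A.2), $|V'(x)|\le C(1+x^-)$ and $V'(+\infty)=0$. In particular $m\ge0$, and we may assume $m>0$.

*Step 2: A point of nearly maximal slope.* Let $p(x)=e^{-\eta x}$, where $\eta\in(0,1]$ is chosen below. For small $\delta>0$, the function $V'-\delta p$ attains a positive maximum $m_\delta$ at some point $x_0$. Put $v_0=V'(x_0)$.

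Since $p$ is strictly decreasing, $V'<v_0$ on $(x_0,\infty)$. Since $V''(x_0)=\delta p'(x_0)<0$, we have $V'>v_0$ on $[x_0-h,x_0)$ for small $h>0$.

Compare the integrand of (A.4) at $x_0-h$ and at $x_0$.

- If $K>v_0$, the player does not contribute at $x_0$. The integrand is zero there and nonnegative at $x_0-h$.
- If $K<v_0$, then $V(y)-Ky$ is strictly increasing on $[x_0-h,x_0]$, so the two states have the same optimal targets. For almost every such $K$, the integrand at $x_0-h$ is larger by $N[V(x_0)-V(x_0-h)]-Kh\ge(N-1)v_0h$.

Writing $\Delta f=f(x_0)-f(x_0-h)$, we obtain
$$-\Delta\Psi_V\ge(N-1)\lambda F(v_0)v_0h.$$

*Step 3: The estimate.* We also have $\Delta V\ge v_0h$, $\Delta\pi\le Lh$, and
$$\Delta(\mu V')=v_0\Delta\mu+\mu(x_0-h)\Delta V'\le(r-\rho)v_0h+C\eta\delta p(x_0)h+o(h).$$
Substituting these bounds into (A.6) gives
$$\Delta(aV'')\ge\big[\rho v_0+(N-1)\lambda F(v_0)v_0-L-C\eta\delta p(x_0)\big]h-o(h).$$
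Because $x_0$ maximizes $V'-\delta p$, the mean value theorem yields a sequence $h\downarrow0$ with $V''(x_0-h)\ge\delta p'(x_0-h)$. Along this sequence,
$$\Delta(aV'')\le\delta\,\Delta(ap')\le C\eta\delta p(x_0)h+o(h).$$
Therefore
$$\rho v_0+(N-1)\lambda F(v_0)v_0\le L+C\eta\delta p(x_0),$$
where $C$ depends only on $\mu$ and $\sigma$. Choose $\eta$ so that $C\eta\le\rho$. Since $v_0=m_\delta+\delta p(x_0)$, inequality (6) holds with $m_\delta$ in place of $m$. Finally, $m_\delta\uparrow m$ as $\delta\downarrow0$. ∎

**Proof of Theorem 1.** (i) The set $\mathcal K$ is closed and convex in the topology of locally uniform convergence. For $V\in\mathcal K$,
$$N\lambda R\pi\le N\lambda V+\Psi_V\le N\lambda\pi_M/r.$$
The resolvent identity then shows that $\mathcal T$ maps $\mathcal K$ into itself. Its image is relatively compact by (A.2), and it is continuous by (A.5) and dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $V$, which solves (A.6).

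Let every player use the smallest solution of (5) for this $V$. By Itô's formula and (A.6), $e^{-rt}V(Z_t)$ plus a player's accumulated discounted payoff is a local martingale. It is a local supermartingale under any deviation by that player. Hence the profile is an MPE.

In any symmetric MPE, only costs $K\le m$ lead to a contribution. If $F(m)>0$, then $m>k_0$, and (6) gives $\lambda F(m)\le\Lambda_0$.

(ii) Write $m_n=\sup V_n'$ and $\Psi_n=\Psi_{V_n}$.

*Step 1: Slopes.* Suppose that $m_n\ge c'>k$ along a subsequence. Then (6) and (7) give $L\ge(N-1)\Lambda c'>L$, which is impossible. Thus $\limsup m_n\le k$.

*Step 2: Payoffs.* Let $S(x)=\pi_M/r+1+e^{-\eta x}$, with $\eta>0$ so small that
$$\mathcal AS+\pi\le-\tfrac r2(1+e^{-\eta x}).$$
Note that $S'<0$. Fix $\delta\in(0,1)$, and consider
$$w_n=V_n-(1-\delta)V^*-\delta S,\qquad \tilde w_n=V^*-(1-\delta)V_n-\delta S.$$
Both functions tend to $-\infty$ at $-\infty$ and to $-\delta$ at $+\infty$. If either takes a positive value, it has a positive maximum at some $x_0$, where its image under $\mathcal A$ is negative. We rule this out for large $n$.

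At a maximum of $w_n$, we have $V_n(y)-V_n(x_0)<(1-\delta)k(y-x_0)$ for all $y>x_0$. Only costs below $(1-\delta)k$ then contribute at $x_0$, so
$$\mathcal Aw_n(x_0)\ge-N\lambda_nF_n\big((1-\delta)k\big)b(x_0)+\tfrac{\delta r}2(1+e^{-\eta x_0}).$$
By (7) and (A.1), the right side is positive for large $n$, uniformly in $x_0$.

At a maximum of $\tilde w_n$, we have $V^{*\prime}(x_0)<(1-\delta)m_n<k$ for large $n$. Hence $x_0>\theta$, and
$$\mathcal A\tilde w_n(x_0)=(1-\delta)\Psi_n(x_0)-\delta(\mathcal AS+\pi)(x_0)>0.$$

Thus $w_n\le0$ and $\tilde w_n\le0$ for large $n$. Since $\delta$ is arbitrary, $V_n\to V^*$ locally uniformly.

*Step 3: Expected rates.* By part (i) and (A.3), $\Psi_n\le N\Lambda_0b$ and $u_n\le\Lambda_0b/k_0$. By (A.2), the functions $V_n''$ are then locally bounded, uniformly in $n$. Hence $V_n'\to V^{*\prime}$ locally uniformly, and $V_n''\to V^{*\prime\prime}$ weakly-star in $L^\infty$ on bounded intervals. By (A.6) and (2), $\Psi_n\to(N-1)ku^*$ in the same weak sense.

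Fix $c<k$. For $K\ge c$, the integrand of (A.4) lies between $(N-1)c(y-x)$ and $(Nm_n-c)(y-x)$. Therefore
$$|\Psi_n-(N-1)ku_n|\le N\big[(m_n-k)^++k-c\big]u_n+C\lambda_nF_n(c)\,b.$$
Letting $n\to\infty$ and then $c\uparrow k$, we obtain $u_n\to u^*$ in the sense of distributions.

Ranks above $\Lambda_0$ never contribute, so Lemma 1 shows that $u_n(x)+\Lambda_0x$ is nondecreasing. The convergence is therefore locally uniform.

*Step 4: Paths.* Construct all the games, and the lump-sum equilibrium, from the same $W$ and the same Poisson random measures. Only points with $\zeta\le\Lambda_0$ matter, and there are finitely many of them in any bounded time interval. Between these points, the stock solves the uncontrolled equation, whose solution depends continuously in probability on its starting value.

Suppose that the states $x_n$ just before a point converge in probability to the corresponding state $x$ of the lump-sum equilibrium. The rank $\zeta$ is independent of these states and atomless. So it almost surely avoids the countable exceptional sets in Lemma 1 and in the proof of Corollary 1. That proof gives $y_n(x_n,\zeta)\to y^*(x,\zeta)$ in probability.

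By induction over the points, the stock and all contributions converge in probability, uniformly on bounded time intervals. ∎

**Proof of Lemma 3.** Let $v$ be the integrand in (9). Then $1+\delta M=\mathcal E(\int\varepsilon^{-1}v\,dW_i)$ is a bounded martingale, so (H) applies. Since $(1+\delta M_t)v_t=\varepsilon\delta h_t$, the payoff from the new control is
$$\mathbb E_Q\Big[(1+\delta M_\infty)\int_0^\infty e^{-rt}\big(\pi_i(Z_t)dt-k_id\xi_{it}\big)\Big]-k_i\varepsilon\delta\,\mathbb E_Q\int_0^\infty e^{-rt}h_tdt.$$
This is affine in $\delta$ and is maximal at the interior point $\delta=0$. Hence it is constant on $J$. ∎

**Proof of Theorem 2.** Suppose that a regular control equilibrium exists. Conditionally on the types, $Z$ has bounded volatility and a drift of linear growth in $\sup_{s\le t}|Z_s|$. This supremum therefore has Gaussian tails. By Novikov's criterion on short intervals, $\mathcal E(\int\varepsilon^{-1}v\,dW_i)$ is a positive martingale whenever $|v|$ satisfies a bound of the form (10). So (H) applies to all the deviations below, and the resulting measures are equivalent on bounded time intervals. We disregard null sets of types.

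*Step 1: Never contributing is a best response.* Fix a type of player $i$, with equilibrium outcome $Q$ and rate $u$. Let $D=\mathcal E(-\int\varepsilon^{-1}u\,dW_i)$. This is the density process of the outcome $Q^\circ$ in which she never contributes.

For $n\ge2$, put $\tau_n=n\wedge\inf\{t:D_t\ge n\}$ and $M_t=D_{t\wedge\tau_n}-1$. For $\delta\in[-1/n,1]$, we have $1+\delta M>0$. Up to $\tau_n$, the control (9) has rate
$$\frac{(1-\delta)u_t}{1+\delta M_t}\ge0.$$
By Lemma 3 with $\delta=1$, abstaining until $\tau_n$ and then resuming is optimal. The payoff from doing so is at most
$$\frac{\pi_M}r-\mathbb E_{Q^\circ}\int_0^{\tau_n}e^{-rt}[\pi_M-\pi(Z_t)]dt.$$
Since $\tau_n\to\infty$ almost surely under $Q^\circ$, this bound converges to the payoff of $Q^\circ$. Hence $Q^\circ$ is a best response.

*Step 2: Only the lowest type contributes.* Let $U(\kappa)$ be the optimal payoff of player $i$ at cost $\kappa$. Take two types $\kappa'<\kappa$, and let $Q$ be the equilibrium outcome of $\kappa$. Type $\kappa$ can copy the best response of $\kappa'$ that involves no contributions, and type $\kappa'$ can copy $Q$. Thus
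$$U(\kappa)\ge U(\kappa')\ge U(\kappa)+(\kappa-\kappa')\Gamma_Q.$$
So $\Gamma_Q=0$. Almost every type above $\underline k_i$ therefore never contributes.

*Step 3: A guaranteed payoff.* Choose a player $i$ all of whose opponents have nondeterministic costs. By (11), we can fix a type $\kappa$ of this player, and a number $\kappa_1$, such that
$$r\kappa<r\kappa_1<\liminf_{x\to-\infty}\pi(x)/x.$$
Let $\chi\in C^2$ be nondecreasing, equal to $x$ for $x\le0$, and constant for $x\ge1$. Put $\underline V=\kappa_1\chi-\beta_1$. For large constants $\beta_1$ and $\beta_2$,
$$\mathcal A\underline V+\pi+\beta_2x^-(\underline V'-\kappa)\ge0\quad\text{on }\mathbb R.$$
The opponents' contributions can only increase $\underline V(Z)$. By Itô's formula, contributing at rate $\beta_2Z_s^-$ from time $t$ onward guarantees a continuation payoff of at least $\underline V(Z_t)$. Moreover, $|R\pi-\pi/r|\le C$ gives
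$$\underline V(x)-R\pi(x)\ge cx^--C\quad\text{for some }c>0.\tag{A.7}$$

Let $\mathcal H_t$ be the public history, and define the future loss
$$\ell_t=\int_t^\infty e^{-r(s-t)}[\pi_M-\pi(Z_s)]ds\ge0.$$
The player can switch from $Q^\circ$ to the above rate on any event in $\mathcal H_t$. Since $Q^\circ$ is optimal,
$$\mathbb E_{Q^\circ}[\ell_t\mid\mathcal H_t]\le\pi_M/r-\underline V(Z_t).\tag{A.8}$$

*Step 4: Learning.* Let $B$ be the event that all opponents have types who never contribute. It has positive probability by Step 2. Let $\tilde{\mathbb E}$ denote expectation under $\tilde Q=Q^\circ(\cdot\mid B)$. Under $\tilde Q$ the stock is uncontrolled, so
$$\tilde{\mathbb E}[\ell_t\mid\mathcal H_t]=\pi_M/r-R\pi(Z_t),\qquad\tilde{\mathbb E}[\ell_t^2]\le C(1+t)^2.$$
The posterior $p_t=Q^\circ(B\mid\mathcal H_t)$ converges to a limit $p_\infty$, which is positive $\tilde Q$-almost surely. Bayes' rule gives, $\tilde Q$-almost surely,
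$$\tilde{\mathbb E}\Big[\ell_t\frac{p_t}{p_\infty}\,\Big|\,\mathcal H_t\Big]=\mathbb E_{Q^\circ}\big[\ell_t\mathbf 1_{\{p_\infty>0\}}\mid\mathcal H_t\big]\le\mathbb E_{Q^\circ}[\ell_t\mid\mathcal H_t].$$
Combining this with (A.8) and the Cauchy–Schwarz inequality, we obtain
$$\tilde{\mathbb E}\big[\underline V(Z_t)-R\pi(Z_t)\big]\le\tilde{\mathbb E}\Big[\ell_t\Big(1-\frac{p_t}{p_\infty}\Big)^+\Big]\le C(1+t)\Big\|\Big(1-\frac{p_t}{p_\infty}\Big)^+\Big\|_{L^2(\tilde Q)}=o(t).$$
However, $\tilde{\mathbb E}[Z_t^-]\ge|\sup\mu|\,t-C$. By (A.7), the left side grows at least linearly in $t$, a contradiction. ∎

**Proof of Lemma 4.** Suppose that the expectation in the statement vanishes for all such $h$ and $f$.

Define a random measure $\gamma$ on $\mathbb R$, which records the levels at which contributions are made, by
$$\gamma(\varphi)=\int_0^\infty e^{-rt}\varphi(Z_t)\sum_jd\xi^c_{jt}+\sum_{t\ge0}e^{-rt}\int_{Z_{t-}}^{Z_t}\varphi(y)dy.$$
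Here $\xi_j^c$ is the continuous part of $\xi_j$. By hypothesis, $\mathbb E_Q[\gamma(\mathbb R)]<\infty$.

Let $\varphi\in C^1$ have compact support, and let $g$ be an antiderivative of $\varphi$. Then $g$ and $\mathcal Ag$ are bounded. Itô's formula gives
$$0=g(Z_{0-})+\int_0^\infty e^{-rt}\mathcal Ag(Z_t)dt+\int_0^\infty e^{-rt}\varphi(Z_{t-})\Big(\sigma_0dW_{0t}+\varepsilon\sum_jdW_{jt}\Big)+\gamma(\varphi).$$
Multiply by $M_\infty$ and take expectations. The first term has expectation zero. So does the second, by our supposition with $f=\mathcal Ag$. Therefore
$$\varepsilon\,\mathbb E_Q\int_0^Te^{-rt}h_t\varphi(Z_t)dt=-\mathbb E_Q[M_\infty\gamma(\varphi)].\tag{A.9}$$

We apply (A.9) to many narrow bands of states. For $w>0$, choose $C^1$ functions $\varphi_l:\mathbb R\to[0,1]$, $l\in\mathbb Z$, with $\varphi_l$ supported in $[(l-1)w,(l+1)w]$ and $\sum_l\varphi_l^2=1$. Then $\sum_l\varphi_l\le2$.

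Fix $\beta\in(0,1)$. Let $\tau_l$ be the first time that $|\int_0^tH_s\varphi_l(Z_{s-})dW_{is}|$ reaches $\beta$. Use (A.9) with $\varphi=\varphi_l$ and $h_t=H_t\varphi_l(Z_{t-})\mathbf 1_{\{t\le\tau_l\}}$, for which $|M|\le\beta$. Summing over $l$ gives
$$\varepsilon\,\mathbb E_Q\int_0^Te^{-rt}H_t\sum_l\varphi_l^2(Z_t)\mathbf 1_{\{t\le\tau_l\}}dt\le2\beta\,\mathbb E_Q[\gamma(\mathbb R)].\tag{A.10}$$

Let $T_l=\int_0^T\varphi_l^2(Z_t)dt$, so that $\sum_lT_l=T$. The Burkholder–Davis–Gundy inequality yields
$$Q(\tau_l\le T\text{ for some }l)\le C\beta^{-4}\,\mathbb E_Q\sum_lT_l^2\le C\beta^{-4}T\,\mathbb E_Q\sup_lT_l.$$
The continuous quadratic variation of $Z$ grows at a rate bounded away from zero. By the occupation times formula for semimartingales, the occupation measure of $Z$ on $[0,T]$ is almost surely atomless. Hence $\sup_lT_l\to0$ as $w\to0$. Since $\sup_lT_l\le T$, the probability above tends to zero.

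Letting $w\to0$ in (A.10), we obtain
$$\varepsilon\,\mathbb E_Q\int_0^Te^{-rt}H_tdt\le2\beta\,\mathbb E_Q[\gamma(\mathbb R)].$$
The left side is positive and $\beta$ is arbitrary, a contradiction. ∎

**Proof of Theorem 3.** For $\kappa>0$ and $\alpha\in\ell^1$, let
$$U(\kappa,\alpha)=\sup_{Q\in\mathcal O_i}\Big\{\nu_Q(\pi)+\sum_l\alpha_l\nu_Q(f_l)-\kappa\Gamma_Q\Big\}.$$
This function is finite, convex and lower semicontinuous, so its one-sided partial derivatives are Borel. With the other coordinates fixed, it is differentiable in $\alpha_l$ outside a countable set. Richness therefore implies that, at almost every type, $\partial U/\partial\alpha_l$ exists for all $l$.

At such a type, every best response $Q$ satisfies $\nu_Q(f_l)=\partial U/\partial\alpha_l$ for all $l$. Since the $f_l$ determine finite measures, all best responses have the same measure $\nu_Q$.

Fix such a type whose equilibrium outcome $Q$ is a best response with finite expected discounted contributions by all players. This excludes only a null set of types. Let $u$ be a predictable version of the density of the absolutely continuous part of $\xi_i$. Suppose that $u$ is not zero almost everywhere with respect to $dt\otimes Q$. Then, for some $n$, the process
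$$H_t=\mathbf 1_{\{u_t\ge1/n,\ t\le n\}}$$
satisfies the hypotheses of Lemma 4. Take $h$, $M$ and $f$ from that lemma.

If $|\delta|\le\min\{1/2,\,1/(2n\varepsilon)\}$, the integrand in (9) is at most $H/n$ in absolute value. The control (9) is then nondecreasing, and $Q^\delta$ is a best response by Lemma 3. However, for $\delta\ne0$,
$$\nu_{Q^\delta}(f)-\nu_Q(f)=\delta\,\mathbb E_Q\Big[M_\infty\int_0^\infty e^{-rt}f(Z_t)dt\Big]\ne0.$$
This contradicts the uniqueness of the occupation measure. Hence $u=0$ almost everywhere. ∎

**Proof of Corollary 2.** Equilibrium payoffs are finite because $\pi$ is Lipschitz and expected discounted contributions are finite. The proofs of Lemma 3 and Theorem 3 do not use the dimension.

In the proof of Lemma 4, apply $g$ and $\varphi_l$ to the scalar process $\langle e_i,Z\rangle$. The discounted generator applied to $g(\langle e_i,\cdot\rangle)$ is still a bounded function of the state. The scalar process has covariation rate $\varepsilon|e_i|^2$ with $W_i$, and its quadratic variation rate is at least $\varepsilon^2|e_i|^4$. The measure $\gamma$ becomes signed, with integrable total variation. The argument goes through with $\varepsilon|e_i|^2$ in place of $\varepsilon$ and $|\gamma|(\mathbb R)$ in place of $\gamma(\mathbb R)$. ∎
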